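# Which Mixing Conditions Permit Consistent Regression and Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixing coefficient compares the last $v(n)$ observations before a gap of length $n$ with the first $w(n)$ observations after it. We consider stationary ergodic processes in the unit square for which such a coefficient tends to zero, at no specified rate. For five classical coefficients and all nondecreasing windows $v,w$, we determine whether one regression or classification scheme can be weakly consistent for all these processes. For $\alpha$ and $\rho$, this is possible exactly when both windows are unbounded. For $\beta$ and $\varphi$, it is possible exactly when at least one is unbounded. For $\psi$, it is always possible. We also find the best attainable resolution for $\alpha$ when $u=\min(v,w)$ is unbounded and $o(n)$. The regular histogram with $K_n\to\infty$ cells is consistent for the whole family if and only if $\log K_n=O(u^*(n))$, where $u^*(n)$ counts the iterations of $u$ needed to reduce $n$ to a constant. The same condition decides whether any scheme can recover noiseless Lipschitz functions to accuracy $1/K_n$ in measure.

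## 1 Introduction

Results on nonparametric estimation from dependent data usually assume that a mixing coefficient decays at a prescribed rate. The monographs of Györfi, Härdle, Sarda and Vieu (1989) and Bosq (1998) contain many results of this kind, and Lovas and Tukora (2026) give recent bounds in terms of the $\alpha$-mixing coefficients. Steinwart, Hush and Scovel (2009) showed that support vector machines need little more than a law of large numbers, provided that their regularization may depend on the process.

The coefficients in use often involve only part of the past or the future. Bosq (1998) and Johannes and Subba Rao (2007) consider the dependence between two single observations. Rio (2017) compares the entire past with one future observation. For random fields, Bolthausen (1982) restricts the sizes of the two sets of observations. When a rate is known, very small sets suffice for consistency, since the variance of a histogram count depends only on pairs.

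Without any mixing assumption, universal consistency is impossible. Adams and Nobel (1998) proved this for density estimation from ergodic processes, and Nobel (1999) proved it for regression and classification. As reported in the latter paper, Adams (1997) obtained counterexamples for density estimation among Bernoulli transformations. These results give no control of mixing coefficients. For instance, the doubling map is Bernoulli, yet each point of an orbit determines all later ones.

Nobel (1999) asked whether $\alpha$-mixing with no rate permits consistent regression, and raised the same question for other types of mixing. We study it in the following form.

> If a mixing coefficient is known only to tend to zero, how much of the past and of the future must it involve for a consistent scheme to exist?

Theorem 1 strengthens Nobel's negative results. They remain true for processes in which the maximal correlation between the entire past and any fixed number of consecutive future observations tends to zero. Theorem 2 answers the question for the coefficients $\alpha,\rho,\beta,\varphi$ and $\psi$. Its positive part allows windows that grow arbitrarily slowly, and includes weak consistency under ordinary $\alpha$-mixing as a special case. Theorem 3 gives matching upper and lower bounds on the resolution that a sublinear window allows under the coefficient $\alpha$. For windows of length $\sqrt n$, a histogram may have any fixed power of $\log n$ cells, and no more.

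Section 2 contains the statements, and Section 2.3 describes the method and its sources. The proofs occupy Section 3.

## 2 Statement of Results

Throughout, $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is a stationary process in $[0,1]^2$. We write $\mu$ for the law of $X_0$, $g(x)=E(Y_0\mid X_0=x)$ for the regression function, and $\lambda$ for Lebesgue measure.

A regression scheme is a sequence of measurable functions $\hat g_n(x;Z_1,\dots,Z_n)$. It is *weakly consistent* for $Z$ if $\mu\{|\hat g_n-g|>\epsilon\}\to0$ in probability for every $\epsilon>0$.

When $Y_t\in\{0,1\}$, let $f^*=I\{g>1/2\}$. The excess error of a rule $f:[0,1]\to\{0,1\}$ is
$$\mathcal E(f)=P\{f(X_0)\ne Y_0\}-P\{f^*(X_0)\neq Y_0\}=\int_{\{f\ne f^*\}}|2g-1|\,d\mu .$$
A measurable classification scheme $\{\hat f_n\}$ is *weakly consistent* if $E\,\mathcal E(\hat f_n)\to0$. Nobel (1999) requires $\mu\{\hat f_n\neq f^*\}\to0$ in probability. His requirement implies ours, and the two agree when $\mu\{g=1/2\}=0$. If $\hat g_n$ is weakly consistent, then $I\{\hat g_n>1/2\}$ is weakly consistent in our sense. It is therefore enough to prove existence for regression and nonexistence for classification.

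### 2.1 Existence of Consistent Schemes

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, set
$$\alpha=\sup|P(A\cap B)-P(A)P(B)|,\qquad \varphi=\sup|P(B\mid A)-P(B)|,\qquad \psi=\sup\Big|\frac{P(A\cap B)}{P(A)P(B)}-1\Big|,$$
where $A\in\mathcal A$ and $B\in\mathcal B$ have positive probability. Let $\rho$ be the maximal correlation between $L_2(\mathcal A)$ and $L_2(\mathcal B)$. Let $\beta$ be the total variation distance between the joint law on $\mathcal A\otimes\mathcal B$ and the product of its marginals. Each coefficient increases with the $\sigma$-fields, and
$$2\alpha\le\beta\le\varphi\le\psi,\qquad 4\alpha\le\rho\le\psi \tag{1}$$
(see Bradley (2005)).

A *window* is a nondecreasing function from $\{1,2,\dots\}$ to $\{1,2,\dots,\infty\}$. It is *unbounded* if its limit is $\infty$. A constant window is denoted by its value. For a coefficient $c$ and windows $v,w$, define
$$c_{v,w}(n)=c\big(\sigma(Z_t:-v(n)<t\le0),\ \sigma(Z_t:n\le t<n+w(n))\big).$$
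Let $\mathcal M(c;v,w)$ be the family of stationary ergodic processes in $[0,1]^2$ with $c_{v,w}(n)\to0$. Ordinary $c$-mixing is the case $v=w=\infty$. By (1), the $\psi$-mixing processes belong to all of these families.

**Theorem 1** *Suppose that $\{\hat f_n\}$ is weakly consistent for every stationary $\psi$-mixing process in $[0,1]\times\{0,1\}$. Then there is a stationary ergodic process in $[0,1]\times\{0,1\}$, with $\mu=\lambda$ and $g\equiv2/3$, such that*
$$\rho_{\infty,k}(n)\to0,\qquad \rho_{k,\infty}(n)\to0,\qquad \varphi_{k,k}(n)\to0\qquad\text{for every finite }k,$$
*and yet $\limsup_n E\,\mathcal E(\hat f_n)\ge1/20$.*

The next theorem shows that this example accounts for every negative case.

**Theorem 2** *Let $v$ and $w$ be windows. A weakly consistent regression scheme for $\mathcal M(c;v,w)$ exists*

*(a) for $c=\alpha$ or $\rho$, if and only if both windows are unbounded;*

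*(b) for $c=\beta$ or $\varphi$, if and only if at least one window is unbounded;*

*(c) for $c=\psi$, always.*

*The same criteria hold for classification from the members of $\mathcal M(c;v,w)$ with binary responses.*

Thus no rate of mixing is needed. The scheme must, however, depend on the growth of the window.

**Corollary 1** *For every regression scheme there is an unbounded window $w$ such that the scheme is not weakly consistent for $\mathcal M(\rho;\infty,w)$.*

**Proof:** If the scheme fails for a $\psi$-mixing process, any $w$ will do. Otherwise apply Theorem 1 to its plug-in rule. For the resulting process, choose $n_1<n_2<\cdots$ with $\rho_{\infty,k}(n)\le1/k$ for $n\ge n_k$. Put $w(n)=k$ on $[n_k,n_{k+1})$ and $w(n)=1$ for $n<n_1$. □

**Remark:** Nobel (1999) also suggested that there are many maximal families of ergodic processes admitting a consistent regression scheme. For weak consistency there are none. Suppose a scheme is consistent for $\mathcal Q$. Some ergodic $Z$ lies outside $\mathcal Q$; let $\nu_0$ be its marginal law and $g_0$ its regression function. Choose $\epsilon_n\to0$ so slowly that, under $Z$, the empirical law is within Prokhorov distance $\epsilon_n$ of $\nu_0$ with probability tending to one. Modify the scheme to output $g_0$ on that event. The modification is correct for processes with marginal $\nu_0$, and for other ergodic processes it is eventually never used. The new scheme is consistent for $\mathcal Q\cup\{Z\}$.

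### 2.2 Resolution and Accuracy

The *histogram with $K$ cells* divides $[0,1]$ into $K$ equal intervals and averages the responses in each. As usual, it is zero on empty cells.

Let $u$ be an unbounded window with $u(n)=o(n)$. Fix an integer $b\geq1$ such that $u(n)\le n/2$ for $n>b$, and define
$$u^*(n)=\min\{r\ge0:\ u^{\circ r}(n)\le b\},$$
where $u^{\circ r}$ is the $r$-th iterate of $u$. The function $u^*$ is nondecreasing and tends to infinity. Changing $b$ alters it by a bounded amount.

**Theorem 3** *Let $v,w$ be windows such that $u=\min(v,w)$ is unbounded and $u(n)=o(n)$. For integers $K_n\to\infty$, the following are equivalent.*

*(i) $\log K_n=O(u^*(n))$.*

*(ii) The histogram with $K_n$ cells is weakly consistent for $\mathcal M(\alpha;v,w)$.*

*(iii) Some scheme satisfies $\mu\{|\hat g_n-g|>1/K_n\}\to0$ in probability for every process in $\mathcal M(\alpha;v,w)$ such that $Y_t=g(X_t)$ and $g$ is 1-Lipschitz.*

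Statement (iii) shows that the limit on resolution applies to every procedure. Some examples follow, with $\log^*$ denoting the iterated logarithm.

| Window $u(n)$ | Order of $u^*(n)$ | Admissible $K_n$ |
|---|---|---|
| $\lceil n/\log(n+1)\rceil$ | $\log n/\log\log n$ | $n^{O(1/\log\log n)}$ |
| $\lceil n^{a}\rceil$, $0<a<1$ | $\log\log n$ | $(\log n)^{O(1)}$ |
| $\lceil\log(n+1)\rceil$ | $\log^*n$ | $2^{O(\log^*n)}$ |

Since $u(n)=o(n)$ forces $u^*(n)=o(\log n)$, no histogram with polynomially decreasing cell width is consistent for any of the families in Theorem 3.

### 2.3 Method of Proof

Both lower bounds use a slowly changing random table, of which each observation reveals one entry. A short block sees a small fraction of the table, and so is almost uncorrelated with everything else. A long block sees the whole table and mistakes it for a feature of the marginal law.

For Theorem 1, tables are added one at a time, and each is held fixed until the scheme has learned it. This diagonal strategy is that of Adams and Nobel (1998). Yao (2026) uses a version with independent hidden layers to study tests of independence. For Theorem 3 the tables are nested, with one level for each iterate of $u$. Each level multiplies the number of observed values by only a constant.

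The upper bound shows that no process can do essentially worse. As long as the empirical distribution is far from the marginal law, its expected entropy must increase by a large constant for every two iterates of $u$. On $K$ symbols the total increase is at most $\log K$. Spending a finite amount of entropy across scales is a familiar idea; compare the entropy decrement argument of Tao (2016).

We use two known results. The first is in Sections 3 and 5 of Bradley (2005).

**Theorem A** *(a) A stationary finite-state Markov chain with positive transition probabilities is $\psi$-mixing. It remains so when an independent i.i.d. sequence is adjoined.*

*(b) If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then $\rho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$, and $c(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)\le\sum_jc(\mathcal A_j,\mathcal B_j)$ for $c=\alpha,\varphi$.*

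The second is a form of the Hilbert space covariance inequality of Dehling and Philipp (1982).

**Theorem B** *If $U,U'$ take finitely many values in a Euclidean ball of radius $R$ about the origin, then*
$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le8R^2\,\alpha(\sigma(U),\sigma(U')).$$

Indeed, $\pm1$-valued functions of $U$ and $U'$ have covariance at most $4\alpha$. Now apply Grothendieck's inequality, whose real constant is less than 2 (Krivine (1979)), to the matrix $P\{U=x,U'=y\}-P\{U=x\}P\{U'=y\}$.

## 3 Proofs of Theorems

Write $[s]=\{1,\dots,s\}$ and $\mathbb Z_s=\{0,\dots,s-1\}$, with addition modulo $s$. A *redrawing chain* with rate $\theta\in(0,1]$ on a finite set is the stationary chain that, at each time, is replaced by a fresh uniform element with probability $\theta$ and is otherwise unchanged. It is reversible and has positive transition probabilities.

Let $G_t$ be a redrawing chain with rate $\theta$ on the maps $[s]\to\mathbb Z_s$. Let $I_t$ be i.i.d. uniform on $[s]$ and independent of $G=(G_t)$. We call $W_t=G_t(I_t)$ the *$(s,\theta)$-table process*. For $S\subset\mathbb Z$, write $W_S=(W_t)_{t\in S}$.

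Given the redrawing times, the trajectories $(G_t(x))_{t\in\mathbb Z}$, $x\in[s]$, are independent and have uniform marginals. Hence:

$(*)$ Values read at distinct indices are i.i.d. uniform, and are independent of all values read at other indices.

**Lemma 1** *Let $W$ be the $(s,\theta)$-table process, let $S,T\subset\mathbb Z$ be disjoint sets of size at most $k$, and put $\kappa=2k^2/s$. Then*
$$\varphi(\sigma(W_S),\sigma(W_T))\le\kappa,\qquad \rho(\sigma(W_S),\sigma(W_{\mathbb Z\setminus S}))\le\sqrt\kappa .$$

**Proof:** We may assume $\kappa\le1$. Given $(I_S,W_S)$, the indices $I_T$ are distinct and avoid $I_S$ with probability at least $1-\kappa$. By $(*)$, the conditional law of $W_T$ given $W_S$ dominates $1-\kappa$ times the uniform law. So does its unconditional law, and the first bound follows.

For the second, let $h$ be a real function on $\mathbb Z_s^S$. After adding a constant, assume that its uniform average is zero. Let $I'$ be an independent copy of $I$, and put $W'_t=G_t(I'_t)$. Let $B$ be the event that the lists $I_S$ and $I'_S$ share an entry, or that both contain a repetition.

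Off $B$, property $(*)$ gives $E[h(W_S)h(W'_S)\mid I,I']=0$. Moreover, $B$ is symmetric in the two lists and $P(B\mid G,I)\le\kappa$. Therefore
$$E\big[E(h(W_S)\mid G)^2\big]=E[h(W_S)h(W'_S);B]\le E[h(W_S)^2;B]\le\kappa\,Eh(W_S)^2 .$$
Subtracting $(Eh(W_S))^2$ gives $\operatorname{Var}E(h(W_S)\mid G)\le\kappa\operatorname{Var}h(W_S)$. Since $W_S$ and $W_{\mathbb Z\setminus S}$ are conditionally independent given $G$, the Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 1:** Let $Y_t$ be i.i.d. binary with $P\{Y_t=1\}=2/3$. Let $W^j$ be $(s_j,\theta_j)$-table processes, independent of each other and of $Y$. Define
$$D^j_t=W^j_t+Y_t\pmod{s_j},\qquad X_t=\sum_{j\ge1}\frac{D^j_t}{s_1\cdots s_j}. \tag{2}$$
Given $Y_t$, the digits $D_t^j$ are independent and uniform. Thus $\mu=\lambda$, $g\equiv2/3$, and $\mathcal E(f)=\frac13\lambda\{f=0\}$.

The parameters will satisfy $s_j\ge2^j$. Each $W^j$ is $\psi$-mixing by Theorem A(a). By Lemma 1, at every gap its coefficient $\varphi_{k,k}$ is at most $2k^22^{-j}$, and its coefficients $\rho_{\infty,k}$ and $\rho_{k,\infty}$ are at most $(2k^22^{-j})^{1/2}$. Theorem A(b) now gives the three mixing assertions. In particular, the process is mixing in the sense of ergodic theory, and hence ergodic.

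We choose $s_j$, a sample size $n_j$, and $\theta_j$, in that order, beginning with $n_0=1$. Suppose that the choices for $i<j$ have been made. Take $s_j\ge100\cdot2^jn_{j-1}^2$ so large that
$$(1-1/s_j)^{s_j}-(1-2/s_j)^{s_j}\ge1/5. \tag{3}$$
This is possible because $e^{-1}-e^{-2}>1/5$.

For each fixed map $F:[s_j]\to\mathbb Z_{s_j}$, define a process $Z^F$ by making two changes in (2). Replace $W^j_t$ by $F(I^j_t)$, and replace the sum of the terms after the $j$-th by $U_t/(s_1\cdots s_j)$, where $U_t$ is an independent i.i.d. uniform sequence. This process involves only parameters already chosen. It is $\psi$-mixing by Theorem A(a).

Let $R$ be the range of $F$, and let $B_F$ be the set of points whose $j$-th digit lies in $R\setminus(R+1)$. Under $Z^F$, the regression function vanishes on $B_F$ and the covariate density is at least $1/3$ there. Consistency therefore implies $E_F\,\lambda(B_F\cap\{\hat f_n=1\})\to0$. There are finitely many maps $F$, so we can choose $n_j>n_{j-1}$ with
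$$E_F\,\lambda\{\hat f_{n_j}=0\}\ge\lambda(B_F)-1/50\quad\text{for all }F. \tag{4}$$
Finally, set $\theta_j=1/(100n_j)$.

Now consider the first $n_j$ observations of the completed process (2). The $j$-th table changes during this time with probability at most $1/100$. The probability that an index is repeated at some level $i>j$ is at most $\sum_{i>j}n_j^2/s_i\le1/100$. By $(*)$, the law of the sample is within total variation distance $1/50$ of its law under $Z^F$ with $F$ chosen uniformly at random.

The average of $\lambda(B_F)$ over $F$ is the left side of (3). Hence (4) yields
$$E\,\mathcal E(\hat f_{n_j})\ge\frac13\Big(\frac15-\frac1{50}-\frac1{50}\Big)>\frac1{20}$$
for every $j$. □

We turn to the upper bounds. Let $V_t$ be a stationary process on a finite alphabet with marginal law $\nu$, and discard symbols of probability zero. Let $\nu_n$ be the empirical law of $V_1,\dots,V_n$. With $\operatorname{Ent}$ denoting Shannon entropy, put
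$$\Delta(n)=E\|\nu_n-\nu\|_1,\qquad H(n)=E\operatorname{Ent}(\nu_n).$$
If $m$ divides $n$, convexity gives $\Delta(n)\le\Delta(m)$ and $H(n)\ge H(m)$. For any $m\le n$, it gives $\Delta(n)\le\Delta(m)+2m/n$.

Suppose that $m$ divides $n$. Split $[n]$ into consecutive blocks $T_1,\dots,T_{n/m}$ of length $m$, and let $\mathcal B_i=\sigma(V_t:t\in T_i)$. Put $\gamma_{ii}=1$ and, for $i\ne j$,
$$\gamma_{ij}=\min\Big\{\alpha(\mathcal B_i,\mathcal B_j),\ \max_{t\in T_j}\beta(\mathcal B_i,\sigma(V_t)),\ \max_{t\in T_i}\beta(\mathcal B_j,\sigma(V_t))\Big\}.$$
Let $\gamma(m,n)$ be the average of $\gamma_{ij}$ over all pairs $(i,j)$.

**Lemma 2** *For every $\epsilon>0$ there is $\gamma_0>0$, depending only on $\epsilon$, such that $\gamma(m,n)\le\gamma_0$ implies*
$$\Delta(n)^2\le\epsilon\,\big(1+H(n)-H(m)\big).$$

**Proof:** Let $p_i$ be the empirical law of block $i$. Fix $M>1$ and write $p_i=a_i+e_i$, where $a_i=\min(p_i,M\nu)$. We claim that
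$$E\sum_x\frac{a_i(x)a_j(x)}{\nu(x)}\le1+8M\gamma_{ij},\qquad E\sum_x\sqrt{e_i(x)e_j(x)}\le M^{-1/2}+8\sqrt{\gamma_{ij}}. \tag{5}$$
Both inequalities are clear when $i=j$.

Suppose that $\gamma_{ij}=\alpha(\mathcal B_i,\mathcal B_j)$. The vector $a_i/\sqrt\nu$ has squared norm at most $M$, and its mean has norm at most one. The vector $\sqrt{e_i}$ has norm at most one. Its mean has squared norm at most $1/M$, because
$$\big(E\sqrt{e_i(x)}\big)^2\le Ep_i(x)\cdot P\{p_i(x)>M\nu(x)\}\le\nu(x)/M.$$
Theorem B gives (5).

Otherwise, by symmetry, we may assume that $\beta(\mathcal B_i,\sigma(V_t))\le\gamma_{ij}$ for all $t\in T_j$. Every $\mathcal B_i$-measurable random function $h$ from the alphabet to $[0,1]$ then satisfies
$$E\sum_xp_j(x)h(x)\le E\sum_x\nu(x)h(x)+\gamma_{ij}.$$
Taking $h=a_i/(M\nu)$ gives the first inequality in (5). For the second, take $h$ to be the indicator of $A_i=\{p_i>M\nu\}$. We have $\nu(A_i)\le1/M$ and $\sum_x\sqrt{e_i(x)e_j(x)}\le\sqrt{p_j(A_i)}$. Jensen's inequality bounds the expectation of this sum by $(1/M+\gamma_{ij})^{1/2}$. This proves (5).

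Write $\gamma=\gamma(m,n)$ and $\delta=E\|e_1\|_1$, and let $\bar a$ be the average of the $a_i$. The first inequality in (5) gives
$$E\sum_x\frac{(\bar a(x)-\nu(x))^2}{\nu(x)}\le(1+8M\gamma)-2(1-\delta)+1=8M\gamma+2\delta .$$
Thus $\Delta(n)\le\delta+(8M\gamma+2\delta)^{1/2}$. As $\delta\le1$, it follows that
$$\Delta(n)^2\le16M\gamma+6\delta. \tag{6}$$

It remains to bound $\delta$. Fix $\Lambda>1$, and let $q$ be the average of the vectors $\sqrt{e_i}$. By (5), $E\|q\|_2^2\le M^{-1/2}+8\sqrt\gamma$. Where $p_i\le\Lambda\nu_n$, we have $e_i\le\sqrt{\Lambda e_i\nu_n}$. The mass of $e_i$ on this set, averaged over $i$, is therefore at most $\sqrt\Lambda\,\|q\|_2$.

For the complementary set, the inequality $x\log^+(y/x)\le y$ gives
$$p_i\{p_i>\Lambda\nu_n\}\log\Lambda\le\sum_xp_i(x)\log^+\frac{p_i(x)}{\nu_n(x)}\le1+\sum_xp_i(x)\log\frac{p_i(x)}{\nu_n(x)} .$$
The last sum, averaged over $i$, has expectation $H(n)-H(m)$. Hence
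$$\delta\le\big(\Lambda(M^{-1/2}+8\sqrt\gamma)\big)^{1/2}+\frac{1+H(n)-H(m)}{\log\Lambda}. \tag{7}$$
Choose $\Lambda$ with $6/\log\Lambda\le\epsilon/2$. Then choose $M$, and finally $\gamma_0$, so that
$$16M\gamma_0+6\big(\Lambda(M^{-1/2}+8\sqrt{\gamma_0})\big)^{1/2}\le\epsilon/2.$$
The lemma follows from (6) and (7). □

**Lemma 3** *Let $u$ be an unbounded window with $u(n)=o(n)$. Suppose that one of $\alpha_{u,u}$, $\beta_{u,1}$, $\beta_{1,u}$ tends to zero for the stationary process $Z$. Let $\pi_n$ be measurable maps taking at most $J_n$ values, where $\log J_n=O(u^*(n))$. Then $\Delta(n)$, computed for $V_t=\pi_n(Z_t)$, tends to zero.*

**Proof:** Let $c(\cdot)$ be the coefficient that tends to zero. Fix $\epsilon>0$ and take $\gamma_0$ from Lemma 2. Choose $n_0\ge b$ so that every integer $x>n_0$ satisfies
$$u(x)>b,\qquad 10\,u(x)/x+\sup_{d\ge u(x)}c(d)\le\gamma_0 .$$
Fix a large $n$. Put $x_k=u^{\circ2k}(n)$, and let $m_k$ be the largest power of two not exceeding $x_k$. Let $R$ be the first $k$ with $x_k\le n_0$. Then $u^*(n)\le2R+u^*(n_0)$.

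For $k<R$, put $d=u(x_k)$. We have $m_{k+1}\le u(d)\le d$, and $m_{k+1}$ divides $m_k$. Split $[m_k]$ into blocks of length $m_{k+1}$. If $|i-j|\ge1+d/m_{k+1}$, then blocks $i$ and $j$ are at distance at least $d$ and have length at most $u(d)$. For these pairs $\gamma_{ij}\le\sup_{d'\ge d}c(d')$. The remaining pairs form a fraction at most $5d/m_k\le10u(x_k)/x_k$. Thus $\gamma(m_{k+1},m_k)\le\gamma_0$.

Apply Lemma 2 for $1\le k<R$ and add. The entropies telescope, giving
$$(R-1)\Delta(m_1)^2\le\sum_{k=1}^{R-1}\Delta(m_k)^2\le\epsilon\,(R-1+\log J_n).$$
Also $\Delta(n)\le\Delta(m_1)+2u(n)/n$. If $\log J_n\le Cu^*(n)$ for large $n$, we conclude that $\limsup_n\Delta(n)^2\le\epsilon(1+2C)$. Since $\epsilon$ is arbitrary, the lemma follows. □

To apply this to the histogram with $K$ cells, let $V_t$ record the cell of $X_t$ and the value $\lfloor KY_t\rfloor/K$. Its alphabet has at most $K(K+1)$ symbols. For a cell $A$, let $\mu_n(A)$ be its empirical frequency, and put
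$$S_n(A)=\frac1n\sum_{t=1}^nY_tI\{X_t\in A\},\qquad S(A)=ES_n(A).$$
Let $\bar g_K=S(A)/\mu(A)$ on each cell of positive probability. On $A$ we have $0\le\hat g_n\le1$ and $\hat g_n\,\mu_n(A)=S_n(A)$. Consequently
$$\mu(A)\,|\hat g_n-\bar g_K|\le|\mu_n(A)-\mu(A)|+|S_n(A)-S(A)|.$$
Summing over the cells gives
$$E\int|\hat g_n-g|\,d\mu\le2\Delta(n)+\frac2K+\int|\bar g_K-g|\,d\mu. \tag{8}$$
The last term tends to zero as $K\to\infty$. This is clear for continuous $g$, and follows in general because averaging over cells is a contraction of $L_1(\mu)$.

**Proof of Theorem 2:** If one window is bounded by $k$, then $\alpha_{v,w}\le\rho_{v,w}\le\max(\rho_{\infty,k},\rho_{k,\infty})$. If both are, then $\beta_{v,w}\le\varphi_{v,w}\le\varphi_{k,k}$. Since each family contains the $\psi$-mixing processes, all the negative assertions follow from Theorem 1.

For the positive part of (a), put $u(n)=\min(v(n),w(n),\lceil\sqrt n\rceil)$. Then $\alpha_{u,u}\to0$ throughout the family. For (b), suppose that $v$ is unbounded and put $u(n)=\min(v(n),\lceil\sqrt n\rceil)$. Then $\beta_{u,1}\to0$. If instead $w$ is unbounded, the analogous choice gives $\beta_{1,u}\to0$. In each case, Lemma 3 and (8) show that the histogram with $K_n=2^{u^*(n)}$ cells is consistent.

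Part (c) is a routine variance calculation. With $\bar\psi(d)=\sup_{t\ge d}\psi_{1,1}(t)$, we have
$$\operatorname{Var}\nu_n(x)\le2d\,\nu(x)/n+\bar\psi(d)\,\nu(x)^2.$$
On $J$ symbols this gives $\Delta(n)\le(2dJ/n)^{1/2}+\bar\psi(d)^{1/2}$. Take $K_n=\lceil n^{1/3}\rceil$ in (8), and let first $n$ and then $d$ tend to infinity. □

The lower bound in Theorem 3 uses a variance inequality that goes back to Hoeffding (1948); see also the variance drop lemma of Madiman and Barron (2007). Let $\Gamma$ be a finite family of independent variables, and let $J$ be a finite-valued variable independent of $\Gamma$. Suppose that the bounded function $h_J(\Gamma)$ depends only on the coordinates in a set $R_J$, and that $P\{x\in R_J\}\le p$ for each coordinate $x$. Then
$$\operatorname{Var}_\Gamma\big(E_Jh_J(\Gamma)\big)\le p\,E_J\operatorname{Var}_\Gamma h_J(\Gamma). \tag{9}$$
To see this, let $h_J=\sum_Sh_{J,S}$ be the orthogonal Hoeffding decomposition. The term $h_{J,S}$ vanishes unless $S\subset R_J$. For nonempty $S$, Cauchy–Schwarz gives $\|E_Jh_{J,S}\|_2^2\le p\,E_J\|h_{J,S}\|_2^2$. Summing over $S$ proves (9).

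**Lemma 4** *Let $u$ be an unbounded window with $u(n)=o(n)$, and let $0<\epsilon<1$. There are integers $N_0$ and $L$ such that, for all $N>N_0$ and $K\ge2$, some stationary $\psi$-mixing process $W$ with uniform marginal on $\mathbb Z_K$ satisfies the following.*

*(a) $\alpha_{\infty,u}(n)=\alpha_{u,\infty}(n)\le\epsilon$ for every $n\ge1$.*

*(b) The expected number of distinct values among $W_1,\dots,W_N$ is at most $L^{u^*(N)+1}$.*

**Proof:** Fix an integer $A\ge5/\epsilon$. Choose $N_0\ge\max(A,b)$ so that $u(x)\le x/A^2$ for $x>N_0$, and put $L=(1+N_0)A^2$.

Given $N>N_0$, let $r$ be the least integer with $u^{\circ r}(N)\le N_0$. Then $1\le r\le u^*(N)$. Define $t_{r+1}=N$ and $t_i=u(t_{i+1})$ for $1\le i\le r$. Thus $t_1\le N_0<t_2$ and $t_i\le t_{i+1}/A^2$. Set $\theta_1=1$, and $\theta_i=A/t_i$ for $2\le i\le r+1$.

For $i\le r$, let $F^i_t$ be a redrawing chain with rate $\theta_i$ on the injections $[L^{i-1}]\to[L^i]$. Let $F^{r+1}_t$ be a redrawing chain with rate $\theta_{r+1}$ on all maps $[L^r]\to\mathbb Z_K$. Take these chains to be independent, and define
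$$W_t=F^{r+1}_t\circ F^r_t\circ\cdots\circ F^1_t(1).$$
This process is reversible and $\psi$-mixing, and its marginal is uniform. The expected number of maps used by $F^{r+1}$ during $[N]$ is at most $1+N\theta_{r+1}=1+A\le L$. Each takes at most $L^r$ values, which proves (b).

By reversibility, it suffices in (a) to bound $\alpha_{\infty,u}(n)$. Put $k=u(n)$ and $T=\{n,\dots,n+k-1\}$. Suppose first that $n<N$, and let $i\geq 1$ be the least index with $n<t_{i+1}$. Then $k\le t_i$, and $n\ge t_i$ if $i\ge2$.

The probability that some level $l\le i$ is not redrawn at any of the times $1,\dots,n$ is at most
$$\sum_{l=2}^i(1-\theta_l)^n\le\sum_{l=2}^i\frac{t_l}{An}\le\frac2A. \tag{10}$$
The probability that some level $l>i$ is redrawn during $T$ is at most
$$k\sum_{l>i}\theta_l\le t_i\cdot\frac{2A}{t_{i+1}}\le\frac2A. \tag{11}$$

For $l\le i$, let $\tilde F^l$ start from a fresh uniform value at time zero, and thereafter use the same redrawing times and draws as $F^l$. For $t\in T$, put
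$$J_t=\tilde F^i_t\circ\cdots\circ\tilde F^1_t(1),\qquad \Gamma=F^{r+1}_n\circ\cdots\circ F^{i+1}_n,\qquad \tilde W_t=\Gamma(J_t).$$
By (10) and (11), $P\{\tilde W_T\ne W_T\}\le4/A$. The list $J=(J_t)_{t\in T}$ is independent of the pair consisting of $\Gamma$ and $(W_t)_{t\le0}$. The values $\Gamma(x)$, $x\in[L^i]$, are i.i.d., because the maps below the top level are injective.

A given $x\in[L^i]$ lies in the range of each new draw at level $i$ with probability $1/L$. Hence
$$P\{x\text{ occurs in }J\}\le\frac{1+k\theta_i}{L}\le\frac{1+N_0}{L}=A^{-2}.$$
Here we used $k\theta_1\le t_1\le N_0$, and $k\theta_i\le A\le N_0$ for $i\ge2$.

Let $h$ be the indicator of a subset of $\mathbb Z_K^T$. By (9), $\operatorname{Var}E(h(\tilde W_T)\mid\Gamma)\le A^{-2}$. If $\chi$ is the indicator of an event in $\sigma(W_t:t\le0)$, the independence of $J$ gives
$$|\operatorname{Cov}(\chi,h(\tilde W_T))|=\big|\operatorname{Cov}\big(\chi,E(h(\tilde W_T)\mid\Gamma)\big)\big|\le1/A.$$
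Replacing $\tilde W_T$ by $W_T$ changes the covariance by at most $4/A$. Thus $\alpha_{\infty,u}(n)\le5/A\le\epsilon$.

If $n\ge N$, restart all $r+1$ chains at time zero in the same way. The resulting future is independent of the past. By (10) with $i=r+1$, it differs from $W_T$ with probability at most $2/A$. This proves (a). □

**Proof of Theorem 3:** Assume (i). Since $\alpha_{u,u}\le\alpha_{v,w}$, Lemma 3 and (8) give (ii). If $Y_t=g(X_t)$ and $g$ is 1-Lipschitz, the histogram is within $1/K_n$ of $g$ on every nonempty cell. The empty cells have total probability at most $\|\nu_n-\nu\|_1$. So Lemma 3 also gives (iii).

Now suppose that (i) fails. For $j\geq1$, let $N_{0,j}$ and $L_j$ be given by Lemma 4 with $\epsilon=2^{-j}$. Since $\limsup_n\log K_n/u^*(n)=\infty$, we can choose increasing $n_j>N_{0,j}$ such that $k_j=K_{n_j}$ satisfies
$$k_j>2^{3j+9},\qquad k_1\cdots k_{j-1}\,L_j^{u^*(n_j)+1}\le\sqrt{k_j}. \tag{12}$$
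Let $W^j$ be independent processes from Lemma 4 with $\epsilon=2^{-j}$, $N=n_j$ and $K=k_j$. Define
$$X_t=\sum_{j\ge1}\frac{W^j_t}{k_1\cdots k_j}.$$

Each $X_t$ is uniform on $[0,1]$. For $W^j$, the coefficient $\alpha_{v,w}(n)\le\max(\alpha_{\infty,u}(n),\alpha_{u,\infty}(n))$ is at most $2^{-j}$ and tends to zero. Theorem A(b) and dominated convergence show that $\alpha_{v,w}(n)\to0$ for $X$. Both windows are unbounded, so $X$ is ergodic. Therefore $(X_t,g(X_t))$ belongs to $\mathcal M(\alpha;v,w)$ for every measurable $g:[0,1]\to[0,1]$.

The first $j$ digits of $X_t$ confine it to an interval of length at most $1/k_j$. By (12) and Lemma 4(b), the expected number of these intervals used by $X_1,\dots,X_{n_j}$ is at most $\sqrt{k_j}$. Thus, for the regular partition into any number $m\le k_j$ of cells,
$$E\,\#\{\text{cells containing one of }X_1,\dots,X_{n_j}\}\le2\sqrt{k_j}. \tag{13}$$
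Take $g\equiv1$ and $m=k_j$. At sample size $n_j$, the histogram vanishes on a set whose expected measure tends to one. So (ii) fails.

To refute (iii), put $m_j=\lceil k_j^{2/3}\rceil$. Let $\tau_{j,l}(x)$ be the distance from $x$ to the complement in $\mathbb R$ of the $l$-th of $m_j$ equal cells. For independent fair signs $\xi_{j,l}$, independent of $X$, define
$$g_\xi(x)=\frac12+\sum_{j\ge1}2^{-j}\sum_{l=1}^{m_j}\xi_{j,l}\,\tau_{j,l}(x).$$
Every $g_\xi$ is 1-Lipschitz and takes values in $[0,1]$. Let $Y_t=g_\xi(X_t)$, and consider any scheme $\{\hat g_n\}$.

Suppose that cell $l$ at level $j$ contains none of $X_1,\dots,X_{n_j}$. Reversing $\xi_{j,l}$ then leaves the sample unchanged. By (12), it changes $g_\xi(x)$ by at least
$$2\cdot\frac{2^{-j}}{4m_j}>\frac2{k_j}$$
at every $x$ in the middle half of that cell. At each such $x$, the estimate errs by more than $1/k_j$ for at least one of the two signs. Averaging over the signs and using (13),
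$$E_\xi E\,\lambda\{|\hat g_{n_j}-g_\xi|>1/K_{n_j}\}\ge\frac14\Big(1-\frac{2\sqrt{k_j}}{m_j}\Big)\longrightarrow\frac14 .$$
If the scheme satisfied (iii), the inner expectation would tend to zero for every $\xi$. By bounded convergence, so would its average over $\xi$. Hence (iii) fails. □

## References

[1] Adams, T.M. (1997). Families of ergodic processes without consistent density or regression estimates. Preprint, as cited in [13].

[2] Adams, T.M. and Nobel, A.B. (1998). On density estimation from ergodic processes. *Ann. Probab.*, 26 794–804.

[3] Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.*, 10 1047–1050.

[4] Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer, New York.

[5] Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2 107–144.

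[6] Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10 689–701.

[7] Györfi, L., Härdle, W., Sarda, P. and Vieu, P. (1989). *Nonparametric Curve Estimation from Time Series.* Springer, Berlin.

[8] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19 293–325.

[9] Johannes, J. and Subba Rao, S. (2007). Nonparametric estimation for dependent data with an application to panel time series. arXiv:0706.3923.

[10] Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31 16–30.

[11] Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

[12] Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory*, 53 2317–2329.

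[13] Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27 262–273.

[14] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

[15] Steinwart, I., Hush, D. and Scovel, C. (2009). Learning from dependent observations. *J. Multivariate Anal.*, 100 175–194.

[16] Tao, T. (2016). The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi*, 4 e8.

[17] Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.
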